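# The cheapest convex container for a weakly pushed planar Yukawa gas is a regular polygon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a mean-field Coulomb or Yukawa gas in a smooth, radial, strictly convex trap, and compress it into a convex container of prescribed volume and free shape. In every dimension $d\ge2$ the ball is never optimal in the pushed phase, although the cubic law for the excess free energy survives with the same amplitude. In the plane, for sufficiently weak compression, the optimal containers are exactly regular polygons. If the free gas has radius $R_\star$ and the container has area $\pi R^2$, the number of sides is asymptotic to $\frac{4\zeta(4)}{3\zeta(3)}\frac{R_\star}{R_\star-R}$, for every such trap and every nonzero screening length. The pressure jumps each time this number changes. The third-order point is therefore an accumulation point of first-order transitions.

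## 1. Introduction

A trapped gas of repelling particles occupies a bounded region, and squeezing it into a smaller one costs free energy. This cost often sets in cubically. The phenomenon, known as the *pushed-to-pulled* transition, governs the large deviations of extreme eigenvalues of random matrices [1, 2, 3]. Cunden, Facchi, Ligabò and Vivo [4, 5] established it for screened Coulomb gases with a spherical wall, and identified the pressure on the wall as its order parameter.

Their setting is the following. For a large number of particles, the equilibrium state minimises
$$\mathcal E[\rho]=\frac12\iint\Phi(x-y)\,d\rho(x)\,d\rho(y)+\int V\,d\rho$$
among probability measures on $\mathbb R^d$. The kernel $\Phi(x)=\varphi(|x|)$ is the free-space solution of
$$\mathrm D\Phi=\Omega_d\,\delta_0,\qquad \mathrm D=-a^2\Delta+m^2,$$
where $\Omega_d$ is the area of the unit sphere. *We assume throughout that $d\ge2$, $a>0$, $m\ge0$, and that $V(x)=v(|x|)$ is smooth, with $v$ increasing and strictly convex.*

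We use the following facts [5, Theorems 4 and 5]. The free gas fills a ball $B_{R_\star}$. For $R\le R_\star$, the minimiser $\rho_R$ among measures on $B_R$ satisfies $\Phi*\rho_R+V=\mu(R)$ on $B_R$, and
$$\Omega_d\,\rho_R=\sigma_R\,\mathbf 1_{B_R}\,dx+c(R)R^{1-d}\,dS_{\partial B_R},\qquad \sigma_R=\mathrm D(\mu(R)-V).$$
The chemical potential $\mu(R)$ and the excess charge $c(R)$ are explicit smooth functions, with $c(R)>0$ for $R<R_\star$ and $c(R_\star)=0$. The excess free energy is
$$F(R)=\mathcal E[\rho_R]-\mathcal E[\rho_{R_\star}]=\frac12\int_R^{R_\star}\frac{c(r)^2}{a^2r^{d-1}}\,dr .$$

Later work has treated Riesz gases on the line [6], flat walls [7, 8] and holes of many shapes [9]. In these problems the shape of the wall is given in advance. A pressure, however, is conjugate to a *volume*. If only the volume of the container is prescribed, does the gas choose a ball?

For the zero-range interaction ($a=0$) it does, by symmetric decreasing rearrangement. For $a>0$ some restriction on the container is needed, because $\rho_{R_\star}$ can be approximated in energy by measures on finitely many spheres, which have no volume. We require convexity, which amounts to constraining the volume of the convex hull of the gas. Set
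$$\mathcal F(K)=\min_{\operatorname{supp}\rho\subset K}\mathcal E[\rho]-\mathcal E[\rho_{R_\star}],\qquad G(R)=\inf\{\mathcal F(K):K\text{ a convex body},\ |K|=|B_R|\}.$$
We write $\delta=R_\star-R$, and $\sigma_\star$ for the value of $\sigma_{R_\star}$ at $|x|=R_\star$.

**Theorem 1.** *For every $0<R<R_\star$ one has $G(R)<F(R)$. As $\delta\to0$, one has $F(R)-G(R)=O(\delta^5)$, and hence $G(R)\sim\sigma_\star^2R_\star^{d-1}\delta^3/6a^2$.*

In the plane we can identify the optimal containers near the transition. Let
$$\lambda_\star=\frac{4\zeta(4)}{3\zeta(3)}=1.2005\ldots$$

**Theorem 2.** *Let $d=2$. There are an integer $n_0$ and radii $R_{n_0}<R_{n_0+1}<\cdots$, with*
$$R_\star-R_n\sim\lambda_\star R_\star/n,$$
*such that the following statements hold for $n>n_0$.*

*(i) For $R_{n-1}<R<R_n$, the optimal containers are exactly the regular $n$-gons of area $\pi R^2$ centred at the origin. For $R=R_n$, they are exactly the centred regular $n$-gons and $(n+1)$-gons of that area.*

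*(ii) As $\delta\to0$,*
$$G(R)=F(R)-\frac{27\,\zeta(3)^4}{256\,\zeta(4)^3}\,\frac{\sigma_\star^2}{a^2R_\star}\,\delta^5+o(\delta^5).$$

*(iii) The pressure $p(R)=-G'(R)/2\pi R$ jumps at every $R_n$, and*
$$p(R_n^+)-p(R_n^-)\sim\frac{\pi^3}{45}\,\frac{\sigma_\star^2R_\star^2}{a^2\,n^5}.$$

The instability in Theorem 1 is akin to Rayleigh's instability of charged drops, for which a convexity constraint was studied in [10]. The closest precedents for Theorem 2 come from shape optimisation. Lamboley, Novruzi and Pierre [11, 12] showed that concavity of a functional at short wavelengths forces convex planar minimisers to be polygons, and [12] covers interior Dirichlet energies. That method does not identify the polygon. Regular polygons have been identified for some explicit local functionals [13, 14]. Our functional is nonlocal, and we treat its minimisation as a crystallisation problem for the corners. Large deviations of convex hulls have been studied for random walks [15], but we know of no earlier result of this kind for Coulomb gases.

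We begin by expressing $\mathcal F(K)$ in terms of the spherical solution. The letters $c,C$ without an argument denote positive constants, which may depend on $d,a,m,V$.

## 2. Equilibrium measure in a convex container

Outside $B_R$, the potential of $\rho_R$ is $Z\varphi(r)$ for some $Z=Z(R)>0$. Define, for all $r>0$,
$$U(r)=\mu(R)-v(r)-Z\varphi(r).$$
This function is concave, and
$$\mathrm DU=\sigma_R,\qquad U(R)=0,\qquad a^2R^{d-1}U'(R)=c(R)=1-\int_0^R\sigma_R\,r^{d-1}dr .\tag{1}$$
If $m>0$, then $\mu(R)-v(R)=Z\varphi(R)>0$. So in all cases $\sigma_R=a^2\Delta V+m^2(\mu(R)-V)$ is positive for $0<r\le R$.

Differentiating (1) with respect to $R$ at $R_\star$ gives $\mu'=Z'\varphi$ and
$$R_\star^{1-d}c'(R_\star)=-\sigma_\star-a^2Z'\varphi'=-\sigma_\star-m^2R_\star Z'\varphi/d .$$
Since $\varphi'<0\le m^2\varphi$, this forces $Z'=0$. Therefore
$$a^2U'(R)=\sigma_\star\delta+O(\delta^2).\tag{2}$$

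We shall need to shift the chemical potential by an amount $\tau$. Let $\omega_K$ be the measure on $K$ whose potential equals $1$ on $K$, and let $\operatorname{cap}K$ be its mass. Put
$$\rho^\tau=\rho_R+\tau\omega_{B_R},\qquad U_\tau=U+\tau\big(1-\varphi/\varphi(R)\big).$$
In the logarithmic case $d=2$, $m=0$, we always take $\tau=0$.

Write $Q_A(f)=\int_A(a^2|\nabla f|^2+m^2f^2)$. Let $K$ be a convex body with the origin in its interior. Let $\chi$ minimise $Q_{K^c}$ among functions equal to $U_\tau$ on $\partial K$ and vanishing at infinity (bounded, in the logarithmic case). Define
$$\mathcal L_\tau(K)=F(R)-\frac{\tau^2}2\operatorname{cap}B_R-\frac1{2\Omega_d}\Big[Q_{K\setminus B_R}(U_\tau)-Q_{B_R\setminus K}(U_\tau)+Q_{K^c}(\chi)\Big].\tag{3}$$

**Lemma 1.** *(a) For every $\tau$, one has $\mathcal F(K)\ge\mathcal L_\tau(K)$.*

*(b) Let $R<R_\star$ be bounded away from zero, and let $\partial K$ lie within distance $\ell\le c\delta$ of $\partial B_R$. Then equality holds for some $\tau=\tau_K=O(\delta\ell)$. The equilibrium measure $\rho_K$ has support $K$, and*
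$$\Phi*\rho_K+V=\mathrm{const}-w,\qquad w=(U_\tau-\chi)\mathbf 1_{K^c}.$$

*Proof.* Let $\|\nu\|^2=\iint\Phi(x-y)\,d\nu\,d\nu$. Expanding the square shows that, for a probability measure $\rho$,
$$\mathcal E[\rho]-\mathcal E[\rho_{R_\star}]=F(R)-\frac{\tau^2}2\operatorname{cap}B_R+\frac12\|\rho-\rho^\tau\|^2-\int_{B_R^c}U_\tau\,d\rho .$$
We apply Dirichlet's principle,
$$\tfrac12\|\nu\|^2\ge\int\psi\,d\nu-Q_{\mathbb R^d}(\psi)/2\Omega_d,\tag{4}$$
to $\nu=\rho-\rho^\tau$ and the continuous function $\psi=(\mathbf 1_K-\mathbf 1_{B_R})U_\tau+\chi\mathbf 1_{K^c}$.

On $K$ we have $\psi=U_\tau\mathbf 1_{B_R^c}$, so the integrals against $\rho$ cancel. Integration by parts gives $\Omega_d\int\psi\,d\rho^\tau=Q_{B_R\setminus K}(\chi-U_\tau,U_\tau)$, in bilinear notation. Adding twice this quantity to $Q_{\mathbb R^d}(\psi)$ produces the bracket in (3). This proves (a).

Equality holds in (4) for $\rho=\tilde\rho:=\rho^\tau+\mathrm D\psi/\Omega_d$. With $\sigma=\sigma_R+m^2\tau$ we have $\Omega_d\tilde\rho=\sigma-\mathrm Dw$, which vanishes outside $K$. It remains to choose $\tau$ so that $\tilde\rho$ is a probability measure.

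For $\tau=0$, the maximum principle gives $\|\psi\|_\infty=O(\delta\ell)$. Testing against a fixed cutoff shows that $\tilde\rho$ has mass $1+O(\delta\ell)$. In the logarithmic case the mass is exactly $1$, since a bounded harmonic function carries no flux at infinity. Otherwise, switching on $\tau$ adds $\tau\omega_K$ to $\tilde\rho$, so some $\tau=O(\delta\ell)$ gives mass $1$.

Fix a small $c_1>0$. If $\ell/\delta$ is small enough, then $\sigma>0$ for $0<r\le R+c_1\delta$. Moreover $w\ge c\delta^2-C\delta\ell>0$ at $r=R+c_1\delta$. Between $\partial K$ and this sphere we have $\mathrm Dw=\sigma$, so $w\ge0$ there. Kato's inequality, applied to $(w-s)_+$ as $s\downarrow0$, gives $\mathrm Dw\le\sigma\mathbf 1_{K^c}$. Thus $\Omega_d\tilde\rho\ge\sigma\mathbf 1_K$. ∎

The proof of (a) works for any continuous finite-energy $\chi$ with the same boundary conditions. The resulting bound also applies to a larger container $\hat K\supset K$, provided that $\hat K\setminus K\subset B_R^c$ and $\chi\ge U_\tau$ on $\hat K\setminus K$.

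## 3. Instability of the spherical wall

Why should the gas prefer a wall that is not round? The term $Q_{K^c}(\chi)$ in (3) rewards ripples, and the reward grows with their frequency.

Fix $R<R_\star$, and let $\mathcal Y$ be a normalised real spherical harmonic of degree $k\geq 1$. Let $K_s=\{r\le R+s\mathcal Y+O(s^2)\}$, where the last term is the constant that gives $|K_s|=|B_R|$. For small $s$ this body is convex, and Lemma 1(b) applies with $\tau=O(s)$.

Put $q=a^2U'^2+m^2U^2$. As $s\to0$, the bracket in (3) is at least
$$s^2\Big[\tfrac12R^{d-1}q'(R)+a^2U'(R)^2R^{d-2}(k+d-2)\Big]+o(s^2).$$
Here the first term uses the equality of volumes, and the second comes from the exterior Dirichlet energy of $\mathcal Y$. For large $k$ the sum is positive, so $G(R)<F(R)$.

Convexity limits the height of short ripples, and with it the possible gain.

**Lemma 2.** *Let $\delta$ be small, $|K|=|B_R|$ and $\mathcal F(K)\le F(R)$. Then $\mathcal F(K)\ge F(R)-C\delta^5$. If $d=2$, then $K=\{r\le R+h(\theta)\}$ with*
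$$\|h\|_2+\|h'\|_2^2\le C\delta^2,\qquad \|h\|_\infty+\|h'\|_\infty^2\le C\delta^{8/5}.\tag{5}$$

*Proof.* The Euler–Lagrange conditions for $\rho_{R_\star}$ give $\|\rho_K-\rho_{R_\star}\|^2\le2F(R)\to0$. Since $K$ is convex and $\rho_{R_\star}$ charges every cap of $B_{R_\star}$, we get $K\supset B_{R_\star-o(1)}$.

Near $R_\star$ we have $a^2U''=-\sigma_\star+o(1)$. By (2), $U$ has a second zero $R'=R+(2+o(1))\delta$, and by concavity $U\le0$ beyond it. Write
$$K'=K\cap B_{R'}=\{r\le R+h(\theta)\},\qquad b=3\delta-h .$$
Then $\|h\|_\infty\to0$ and $b\asymp\delta+|h|$. We have $|K'|\le|B_R|$ and
$$q(R)-q(R+y)=\sigma_\star^2a^{-2}\,y(2\delta-y)+o\big(|y|(\delta+|y|)\big).$$
Since $\int_0^hy(2\delta-y)\,dy=bh^2/3$, it follows that
$$Q_{B_R\setminus K'}(U)-Q_{K'\setminus B_R}(U)\ge c\int bh^2\,d\theta .$$

Outside $K'$, use the trial function
$$\chi=U(R+h)\Big(1-\frac{r-R-h}{Lb}\Big)_+$$
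with $L$ a large constant. It vanishes on $K\setminus K'$, where $U\le0$, so the remark after Lemma 1 applies. From $|U(R+h)|\le Cb|h|$ and $|U'(R+h)|\le Cb$ we obtain
$$Q_{K'^c}(\chi)\le\Big(\frac CL+o(1)\Big)\int bh^2+CL\int b^3|\nabla h|^2 .$$

To control the last term we use a pointwise interpolation inequality of the type studied in [16]. The gauge of $K'$ is convex and equals $j=1/(R+h)$ on the unit sphere. Hence
$$j(\theta')\ge j(\theta)\,\theta\cdot\theta'+\nabla j(\theta)\cdot\theta',$$
where $\nabla j$ is the tangential gradient, which is bounded. So $j(\theta')-j(\theta)\ge c|\nabla j(\theta)|^2$ on a fixed fraction of a cap centred at $\theta$, of radius a small multiple of $|\nabla j(\theta)|$. Consequently
$$|\nabla h|^2\le C\,\mathcal Mh,\tag{6}$$
where $\mathcal M$ is the Hardy–Littlewood maximal operator.

The maximal theorem gives $\int b^3|\nabla h|^2\le C\delta^3\|h\|_2+C\int h^4$, and $\int h^4=o(1)\int bh^2$. Altogether,
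$$0\ge\mathcal F(K)-F(R)\ge c\,\delta\|h\|_2^2-C\delta^3\|h\|_2 .$$
This proves the energy bound and $\|h\|_2\le C\delta^2$.

Now let $d=2$. By (6), $\|h'\|_2^2\le C\|h\|_2$ and $\|h'\|_\infty^2\le C\|h\|_\infty$. The second inequality implies $\|h\|_2^2\ge c\|h\|_\infty^{5/2}$, and (5) follows. In particular $h=o(\delta)$, so $K'=K$. ∎

Theorem 1 is proved. For small $\delta$ the infimum $G(R)$ is attained. Indeed, a minimising sequence contains a fixed ball and has fixed volume, so it is bounded, and $\mathcal F$ is lower semicontinuous under Hausdorff convergence.

## 4. Energy of a corrugated wall

From now on $d=2$, and we work along an arbitrary sequence $\delta\to0$. The bounds (5) suggest ripples of length $\delta$ and height $\delta^2$. Let $n\asymp1/\delta$ be an integer, put $\varepsilon=1/n$, and take $\tau=O(\delta^3)$. We use the conformal coordinates
$$r=Re^{\varepsilon t},\qquad\theta=\varepsilon x,\qquad x\in\mathbb T=\mathbb R/2\pi n\mathbb Z .$$
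The *profile* $H$ of $K$ is defined by $K=\{t\le\varepsilon H(x)\}$. Convexity reads
$$(\partial_x^2+\varepsilon^2)e^{-\varepsilon^2H}\ge0,\qquad\text{that is,}\qquad H''\le1+\varepsilon^2H'^2 .\tag{7}$$
A straight line has a profile of the form $b-\varepsilon^{-2}\log\cos\varepsilon(x-z)$.

Let $P_n$ be the centred regular $n$-gon of area $\pi R^2$. Up to translation, its profile is $H_n=H_\star+O(\varepsilon^2)$, where
$$H_\star(x)=2\sum_{j\ge1}\frac{(-1)^j}{j^2}\cos jx .$$
This function equals $x^2/2-\pi^2/6$ for $|x|\le\pi$.

By (1) and (2), for $|t|\le1$,
$$u(t):=\frac{U_\tau(Re^{\varepsilon t})}{\varepsilon RU_\tau'(R)}=t-\frac{t^2}{2\lambda}+O(\varepsilon|t|^3),\qquad\lambda=\frac{n\delta}{R_\star}+O(\delta),$$
and the expansion may be differentiated. Put $p_\tau=a^2U_\tau'(R)^2/4\pi$. Then $p_0$ is the pressure on the circular wall, and $p_\tau=p_0(1+O(\varepsilon^2))$.

Substituting $\chi=\varepsilon^2RU_\tau'(R)X$ in (3) gives the exact formula
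$$\mathcal L_\tau(K)=F(R)-\frac{\tau^2}2\operatorname{cap}B_R-p_\tau\big(|K|-\pi R^2\big)+p_\tau R^2\varepsilon^4I(H).\tag{8}$$
Here $I(H)=\int_{\mathbb T}W(H)\,dx-J(H)$, where, with $\kappa=mR/a$,
$$W(H)=\varepsilon^{-2}\int_0^{\varepsilon H}\big(e^{2\varepsilon t}-u'^2-\kappa^2\varepsilon^2e^{2\varepsilon t}u^2\big)\,dt,$$
$$J(H)=\min_X\iint_{t>\varepsilon H}\big(|\nabla X|^2+\kappa^2\varepsilon^2e^{2\varepsilon t}X^2\big).$$
The minimum is taken with boundary values $X=\Theta(H):=u(\varepsilon H)/\varepsilon$.

The formal limit of $I$ is
$$I_\lambda(H)=\frac1\lambda\int H^2-[H]^2,\qquad[H]^2=\int H\,|\partial_x|H .$$
The quantity $[H]^2$ is the Dirichlet energy of the bounded harmonic extension $Y$ of $H$. In particular,
$$I_\lambda(H_\star)=4\pi n\big(\zeta(4)/\lambda-\zeta(3)\big).\tag{9}$$

All our profiles will satisfy
$$\|H\|_2^2+\|H'\|_2^2=O(n),\qquad M:=1+\|H\|_\infty+\|H'\|_\infty=O(n^{2/5}).\tag{10}$$
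For optimal containers this follows from (5). Within this class, changing $H$ by $o(n^{-1/2})$ in $L^2$ changes $I_\lambda$ by $o(1)$, by Cauchy–Schwarz.

We call a sequence of profiles *nearly periodic* if $M=O(1)$, $H''\le1+o(1)$, and the following holds. For all $x$ outside an exceptional set of measure $o(n)$, the function $H(x+\cdot)$ is $o(1)$-close to a translate of $H_\star$, in a fixed metric of locally uniform convergence.

**Lemma 3.** *(a) Under (10), $I(H)-I_\lambda(H)=O(M)$.*

*(b) For nearly periodic profiles, $I(H)-I_\lambda(H)=\gamma(\lambda)+o(1)$, where $\gamma(\lambda)$ does not depend on $H$.*

*Proof.* Taylor expansion gives
$$W(H)=\frac{H^2}\lambda+\varepsilon\Big(H^2-\frac{H^3}{3\lambda^2}\Big)+O(\varepsilon^2|H|^3).$$
Flatten the boundary by the substitution
$$t=s+\varepsilon H(x)(1-s)_+,\qquad s>0.\tag{11}$$
The Dirichlet integral becomes $\iint A\nabla X\cdot\nabla X$. The matrix $A$ is the identity for $s>1$. For $s<1$ we have $A=1+\varepsilon A_1+O(\varepsilon^2M^2)$, with $A_1$ linear in $(H,H')$.

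Let $J^0$ be the minimum with the term in $\kappa$ removed, and let $X^0$ be its minimiser. Since $\Theta'=1+O(\varepsilon M)$, the double-integral formula for $[\,\cdot\,]^2$ gives
$$J^0=(1+O(\varepsilon M))[H]^2=[H]^2+O(M).$$
Now use $(1-\varepsilon s)_+X^0$ as a trial function for $J$. The equation for $X^0$ removes the cross terms, leaving
$$0\le J-J^0\le C\varepsilon^2\int_0^n\|X^0(\cdot,s)\|_2^2\,ds .\tag{12}$$
The integrand is $O(n)$ for $s\le1$ by the energy bound. It is nonincreasing for $s\ge1$, where $X^0$ is harmonic. Hence $J-J^0=O(1)$, and (a) follows.

For (b), put $X^1=Y+(\Theta(H)-H)(1-s)_+$. This function has the right boundary values, and solves the equation for $X^0$ with a residual $O(\varepsilon\sqrt n)$ in the dual energy norm. So $\|\nabla(X^0-X^1)\|_2^2=O(\varepsilon)$, and $J^0$ equals the energy of $X^1$ up to $O(\varepsilon)$. Expanding this energy,
$$\int W(H)-J^0=I_\lambda(H)+\varepsilon\int_{\mathbb T}\Lambda_H\,dx+O(\varepsilon),$$
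where
$$\Lambda_H=H^2-\frac{H^3}{3\lambda^2}-\int_0^1\Big(A_1\nabla Y\cdot\nabla Y-\frac1\lambda\nabla Y\cdot\nabla\big(H^2(1-s)\big)\Big)ds .$$

Poisson's formula gives $|\nabla Y|\le C\log(2/s)$ for $s<1$, so $\Lambda_H$ is bounded. When translates of $H$ converge locally uniformly, $\nabla Y$ converges pointwise, and $H'$ converges almost everywhere by semiconcavity. Averaging over windows of length $2\pi$, we find
$$\varepsilon\int_{\mathbb T}\Lambda_H=\int_0^{2\pi}\Lambda_{H_\star}+o(1).$$
In the same way, $\|X^0(\cdot,s_0)\|_2^2\le n(Ce^{-2s_0}+o(1))$ for each fixed $s_0\ge1$. Hence the right side of (12) tends to zero. ∎

## 5. The optimal corrugation

Which profile minimises $I_{\lambda_\star}$ under the limiting constraint $H''\le1$? Put
$$\nu=1-H''\ge0,\qquad\bar H(x)=\frac1{2\pi}\int_{x-\pi}^{x+\pi}H .$$
The answer comes from a linear programming bound of the kind used by Cohn and Kumar [17]. The auxiliary function is built by the classical interpolation formula of Beurling–Selberg theory [18].

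**Lemma 4.** *There is an even continuous function $f$, positive for $0<|x|<2\pi$ and zero elsewhere, such that every $H$ on $\mathbb T$ with $H''\le1$ satisfies*
$$I_{\lambda_\star}(H)-I_{\lambda_\star}(H_\star)\ge c\,\mathcal D(H),\qquad\mathcal D(H):=\int(\bar H^2+\bar H'^2)+\iint f(x-y)\,d\nu(x)\,d\nu(y).$$

*Proof.* Write $\lambda=\lambda_\star$ and $g(k)=k^{-4}-\lambda|k|^{-3}$. Expand $H=\sum\hat H(k)e^{ikx}$ over $k\in\frac1n\mathbb Z$. Then $\hat\nu(0)=1$, and $\hat\nu(k)=k^2\hat H(k)$ for $k\neq0$. Hence
$$\frac{\lambda I_\lambda(H)}{2\pi n}=\hat H(0)^2+\sum_{k\ne0}g(k)|\hat\nu(k)|^2 .\tag{13}$$

The definition of $\lambda_\star$ says precisely that $\sum_{j\ge1}jg'(j)=0$. For nonzero integers $j$, put $g_j=g(j)$ and $g_j'=g'(j)$. Put also
$$g_0=-2\sum_{j\ge1}g(j)=\tfrac23\zeta(4),\qquad g_0'=0 .$$
For $H=H_\star$, expression (13) equals $-g_0$. Define $f=0$ for $|x|>2\pi$, and otherwise
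$$f(x)=\frac1{4\pi^2}\sum_{j\in\mathbb Z}\Big[g_j(2\pi-|x|)\cos jx-g_j'\sin j|x|\Big].$$
Termwise integration gives
$$\hat f(k):=\int f(x)e^{-ikx}dx=\frac{\sin^2\pi k}{\pi^2}\sum_{j\in\mathbb Z}\frac{g_j+g_j'(k-j)}{(k-j)^2}.$$

*The inequality $\hat f\le g$.* Let $k>0$ be a non-integer, and set $d_j=\big(g(k)-g_j-g_j'(k-j)\big)/(k-j)^2$. For $j\ge1$, direct algebra gives
$$d_j+d_{-j}=\frac2{k^4j^2}+\frac6{k^2j^4}-\frac{4\lambda}{k^2j^3}-\frac{2\lambda}{k^3(k+j)^2}.$$
Sum over $j$, using $\sum_j(k-j)^{-2}=\pi^2/\sin^2\pi k$ and $6\zeta(4)-4\lambda\zeta(3)-g_0=0$. The result is
$$g(k)-\hat f(k)=\frac{\sin^2\pi k}{\pi^2k^4}\Big[\frac1{k^2}-\frac\lambda k+\frac{\pi^2}3-2\lambda k\sum_{j\ge1}\frac1{(k+j)^2}\Big],\tag{14}$$
which extends to integer $k$ by continuity. The last sum is less than $1/k$, and $\pi^2/3-2\lambda>0.88>\lambda^2/4$. So the bracket is at least $c(1+k^{-2})$.

*Positivity of $f$.* For $0\le y\le2\pi$, put $C_p(y)=\sum_{j\ge1}j^{-p}(1-\cos jy)$ and $T(y)=2\pi^2f(2\pi-y)$. Then
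$$\begin{aligned}T(y)&=-\sum_{j\ge1}\big[g(j)\,y(1-\cos jy)+g'(j)(jy-\sin jy)\big]\\&=\lambda\Big(yC_3-3\int_0^yC_3\Big)-\Big(yC_4-4\int_0^yC_4\Big).\end{aligned}$$
The first line shows that $T(2\pi)=T'(2\pi)=0$. In the second line, insert the standard formulae
$$C_4=\frac{\pi^2y^2}{12}-\frac{\pi y^3}{12}+\frac{y^4}{48},\qquad C_3''=-\log y+\sum_{l\ge1}\frac{\zeta(2l)}l\Big(\frac y{2\pi}\Big)^{2l}.$$
This yields
$$\frac{T(y)}{y^3}=\frac{\zeta(2)-\lambda}6-\frac{y^2}{240}+\sum_{l\ge1}\frac{2\lambda\,\zeta(2l)}{(2l+1)(2l+2)(2l+3)}\Big(\frac y{2\pi}\Big)^{2l}.$$
The right side is strictly convex in $y^2$ and vanishes together with its derivative at $y=2\pi$. It is therefore positive for $0<y<2\pi$.

*Conclusion.* Adding $g_0=\hat f(0)$ to (13) gives
$$\hat H(0)^2+\sum_{k\ne0}(g-\hat f)(k)\,k^4|\hat H(k)|^2+\sum_k\hat f(k)|\hat\nu(k)|^2 .$$
The last sum equals $(2\pi n)^{-1}\iint f(x-y)\,d\nu\,d\nu$. The map $H\mapsto\bar H$ has multiplier $\sin(\pi k)/\pi k$. By (14), the other two terms are thus at least $cn^{-1}\int(\bar H^2+\bar H'^2)$. ∎

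**Lemma 5.** *Let $H''\le1$. Then $M\le C(1+\sqrt{\mathcal D(H)})$. If $\mathcal D(H)=O(1)$, then $H$ is nearly periodic. If $\mathcal D(H)\to0$, the exceptional set can be taken empty.*

*Proof.* We have $\|\bar H\|_\infty\le C\sqrt{\mathcal D}$. The function $y\mapsto H(y)-(y-x)^2/2$ is concave, so $H(x)\ge\bar H(x)-\pi^2/6$. This bounds $H$ from below. A nonnegative concave function on an interval is at most twice its mean, which then bounds $H$ from above. Semiconcavity gives $\|H'\|_\infty\le2\|H\|_\infty+1$.

Suppose that translates of $H$ converge locally uniformly, and that every bounded interval contributes $o(1)$ to $\mathcal D$. The limit has $\bar H=0$, so it is $2\pi$-periodic with mean zero. No two points in the support of its measure $\nu$ are at a distance in $(0,2\pi)$. So $\nu$ has one atom per period, and the limit is a translate of $H_\star$. The last two claims follow by compactness and Markov's inequality. ∎

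We apply these lemmas to an optimal container $K$ with profile $H$. Take $n=\lfloor\lambda_\star R_\star/\delta\rfloor$ and $\tau=\tau_{P_n}=O(\delta^3)$, so that $\lambda=\lambda_\star+O(\varepsilon)$. By Lemma 1,
$$\mathcal L_\tau(K)\le\mathcal F(K)\le\mathcal F(P_n)=\mathcal L_\tau(P_n),\qquad\text{hence}\qquad I(H)\le I(H_n).\tag{15}$$

The function $\tilde H=H/(1+\varepsilon^2M^2)$ satisfies $\tilde H''\le1$ by (7), and $\|H-\tilde H\|_2=o(n^{-1/2})$ by (10). Lemmas 3(a), 4 and 5 give
$$\mathcal D(\tilde H)\le CM\le C\big(1+\mathcal D(\tilde H)^{1/2}\big).$$
So $\mathcal D(\tilde H)=O(1)$, and $H$ is nearly periodic.

We may now use Lemma 3(b) in (15), which gives $I_\lambda(H)\le I_\lambda(H_n)+o(1)$. Since $\int H^2-\int H_n^2=o(n)$ and $\lambda-\lambda_\star=O(\varepsilon)$, the same holds with $\lambda_\star$ in place of $\lambda$. Therefore
$$\mathcal D(\tilde H)\to0.\tag{16}$$
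By Lemma 5, there are points $y_1<\dots<y_{n'}$ around $\mathbb T$ such that, uniformly in $j$,
$$y_{j+1}-y_j\to2\pi,\qquad H(y_j+\cdot)\to H_\star\quad\text{locally uniformly}.$$

## 6. Straight sides

Could the optimal container still have slightly rounded corners or slightly bent sides? Let $P\supset K$ be the polygon bounded by supporting lines of $K$ at the points $y_j$. Its profile $H_P$ also satisfies $H_P(y_j+\cdot)\to H_\star$, and its vertices lie at points $x_j=y_j+\pi+o(1)$.

Suppose that $P\ne K$. Put $\eta=H_P-H\ge0$, so that
$$S:=|P|-|K|=R^2\varepsilon^3\big(1+O(\varepsilon^2)\big)\int\eta>0.$$
Let $P^-$ be the dilate of $P$ with area $\pi R^2$. We shall prove that
$$\mathcal F(P^-)-\mathcal F(P)\le p_0S\,(1+o(\varepsilon)),\qquad\mathcal F(K)-\mathcal F(P)\ge p_0S\,(1+c\varepsilon).\tag{17}$$
Together these inequalities contradict the optimality of $K$.

**The cost of shrinking.** The profile of $P^-$ is $H_P-\varsigma$ for a constant $\varsigma\to0$, and $S\asymp\varepsilon^2\varsigma$. Take $\tau=\tau_{P^-}$. By Lemma 1 and (8), it suffices to show that
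$$I(H_P-\varsigma)-I(H_P)=o(n\varsigma).$$
For the term $\int W$, this follows from $W'(H)=2H/\lambda+O(\varepsilon)$ and $\int H_P=o(n)$.

For $J$, translate $t$ by $\varepsilon\varsigma$. The coefficient of $X^2$ changes by a factor $1+O(\varepsilon^2\varsigma)$. The boundary values change by $-\varsigma$, plus a function that is $O(\varepsilon\varsigma)$ together with its derivative. Extend these two pieces with the factors $(1-\varepsilon s)_+$ and $(1-s)_+$ respectively. The extensions have energy $O(\varsigma^2)$. Since $\sqrt J$ is a seminorm of the boundary values and $J=O(n)$, the change in $J$ is $O(\varsigma\sqrt n)$. This proves the first inequality in (17).

**The gain from filling the corners.** Take $\tau=\tau_K$, and let $X$ be the minimiser in $J(H)$. By Lemma 1(b), $\Phi*\rho_P+V$ is constant on $P$. Hence
$$\mathcal F(K)-\mathcal F(P)=\tfrac12\|\rho_K-\rho_P\|^2\ge\frac{a^2}{4\pi}\int_{P\setminus K}|\nabla w|^2 .$$
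In our coordinates $w=\varepsilon RU_\tau'(R)\,\omega$, with $\omega=u(t)-\varepsilon X$. Since $\omega=0$ on $\partial K$, Cauchy–Schwarz in the variable $t$ gives
$$\mathcal F(K)-\mathcal F(P)\ge p_\tau R^2\varepsilon^2\int_{\eta>0}\frac{\omega(x,\varepsilon H_P(x))^2}{\varepsilon\eta(x)}\,dx .\tag{18}$$

Let $Y_\star$ be the harmonic extension of $H_\star$. Its derivative $\partial_tY_\star=2\log|1+e^{ix-t}|$ is continuous with values in $[-\infty,\infty)$. Define
$$\Pi(x)=-\partial_tY_\star(x,0)-\frac{H_\star(x)}{\lambda_\star},\qquad\Pi_L=\min(\Pi,L).$$
We claim that for each fixed $L$, uniformly in $j$ and in $x\in[y_j,y_{j+1}]$,
$$\omega(x,\varepsilon H_P(x))\ge\varepsilon\eta(x)\Big[1+\varepsilon\big(\Pi_L(x-y_j)-o(1)\big)\Big].\tag{19}$$

It is enough to check this along a subsequence of an arbitrary sequence of points, which we translate to $x=0$. Let $\beta$ be a one-sided derivative of $H$ at $0$. We may assume that $\beta$ converges and that $H$ converges to a translate $H_\infty$ of $H_\star$.

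The functions $X$ are uniformly bounded by the maximum principle. They are locally equicontinuous up to the boundary, because the boundaries and the data are uniformly Lipschitz. So they converge locally uniformly to the bounded harmonic extension $Y_\infty$ of $H_\infty$.

Fix a real number $\vartheta>\partial_tY_\infty(0,0)$. Choose $r_1$ so small that $\partial_tY_\infty\le\vartheta-3r_1$ on the half-disc of radius $r_1$. Put $t'=t-\varepsilon(H(0)+\beta x)$, and consider the barrier
$$B=\Theta(H(0))+\Theta'(H(0))\beta x+\vartheta t'+x^2-2t'^2$$
on the region $\{x^2+t^2<r_1^2,\ t>\varepsilon H\}$. It has three properties.

- It is bounded and $\Delta B\le-2$. So it is a supersolution of the equation for $X$ when $\varepsilon$ is small.
- On the lower boundary, put $E=H(0)+\beta x-H(x)$. Then $E\ge-(\frac12+o(1))x^2$ and $|E|\le C|x|$. Since $\Theta$ is concave on the range of $H$,
$$B-X\ge\big(\Theta'(H(0))-\varepsilon\vartheta\big)E+x^2-2\varepsilon^2E^2\ge0 .$$
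- On the circular arc, $B-X\ge x^2/2+3r_1t-2t^2-o(1)\ge r_1^2/2-o(1)$.

Hence $X\le B$. Evaluating at $x=0$, $t'=\varepsilon\eta(0)$ gives
$$\omega\ge u(\varepsilon H_P(0))-u(\varepsilon H(0))-\vartheta\varepsilon^2\eta=\varepsilon\eta\Big[1-\varepsilon\Big(\frac{H_\infty(0)}{\lambda_\star}+\vartheta+o(1)\Big)\Big].$$
Since $\vartheta$ was arbitrary, (19) follows.

Next, because $\lambda_\star>1$, for $0<y\le3\pi/2$ we have
$$\int_0^y(y-s)\,\Pi(\pi\pm s)\,ds=2\sum_{j\ge1}\Big(\frac1{j^3}-\frac1{\lambda_\star j^4}\Big)(1-\cos jy)>0 .$$
Moreover $\Pi\to+\infty$ at $\pi$, and $\Pi_L\to\Pi$ in $L^1$. We can therefore fix $L$ so that
$$\int_0^y(y-s)\,\Pi_L(\pi\pm s)\,ds\ge c\,y^2\qquad(0\le y\le3\pi/2).\tag{20}$$

On $[y_j,x_j]$, consider
$$\tilde\eta=\varepsilon^{-2}\big(e^{-\varepsilon^2H}-e^{-\varepsilon^2H_P}\big)=\eta\,\big(1+O(\varepsilon^2)\big).$$
This function is nonnegative, vanishes at $y_j$, and satisfies $\tilde\eta''+\varepsilon^2\tilde\eta\ge0$ by (7). So it is a positive superposition of the functions $\varepsilon^{-1}\sin\big(\varepsilon(x-z)_+\big)$ with $y_j\le z<x_j$. Up to a factor $1+O(\varepsilon^2)$, these are the wedges appearing in (20). The mirror statement holds on $[x_j,y_{j+1}]$.

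Since $\Pi_L$ is uniformly continuous and $x_j-y_j\to\pi$, we conclude that $\int\eta\,\Pi_L(x-y_j)\,dx\ge c\int\eta\,dx$ on each interval $[y_j,y_{j+1}]$. Inserting (19) in (18) now gives the second inequality in (17).

Thus $K=P$ for small $\delta$.

## 7. Equal sides

With defects excluded, it remains to rule out small elastic distortions, as in other crystallisation proofs [19]. We record the polygon by the vector $\xi=(\alpha_j,\beta_j)_j$, defined as follows. The $j$th side has profile
$$b_n+\beta_j-\varepsilon^{-2}\log\cos\varepsilon(x-z_j),\qquad\alpha_j=z_{j+1}-z_j-2\pi,$$
where $b_n=\min H_n=-\pi^2/6+O(\varepsilon^2)$.

Let $H_\xi$ be the resulting profile. Let $H^0_\xi$ be the minimum of the parabolas $-\pi^2/6+\beta_j+(x-z_j)^2/2$. Then $(H^0_\xi)''\le1$ and $H_\xi-H^0_\xi=O(\varepsilon^2)$. We write $\|\xi\|$ for the $\ell^2$ norm.

Suppose that all entries of $\xi$ are small, and let $\bar H$ be the moving average of $H^0_\xi$. For $|x-z_j|\le1$,
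$$2\pi\bar H'(x+\pi)=\beta_{j+1}-\beta_j+\tfrac12\alpha_j^2-\alpha_j(x-z_j),$$
$$\bar H(x)=\beta_j+O\big(|\alpha_{j-1}|+|\alpha_j|+|\beta_{j-1}-\beta_j|+|\beta_{j+1}-\beta_j|\big).$$
Squaring, integrating and summing over $j$ gives
$$\|\xi\|^2\le C\int(\bar H^2+\bar H'^2).\tag{21}$$

For the optimal polygon, $\|H^0_\xi-\tilde H\|_2\to0$. So (16) and (21) imply $\|\xi\|\to0$. Since $\sum\alpha_j=2\pi(n-n')$, it follows that $n'-n=o(\sqrt n)$.

We now redefine the coordinates with $n'$ in place of $n$, and call this number $n$ again. Each entry of $\xi$ changes by $o(n^{-1/2})$. Taking $\tau=\tau_{P_n}$ for the new $n$, we still have (15), and
$$\|\xi\|\to0,\qquad\sum\alpha_j=0,\qquad\lambda\to\lambda_\star .$$
On a ball $\{\|\xi\|\le r_0,\ \sum\alpha_j=0\}$ of small fixed radius, define
$$\mathcal I(\xi)=I(H_\xi)-I(H_n),\qquad\mathcal I^0(\xi)=I_\lambda(H^0_\xi)-I_\lambda(H_\star).$$

**Lemma 6.** *The second and third derivatives of $\mathcal I$ and $\mathcal I^0$ are bounded on this ball, as multilinear forms on $\ell^2$, uniformly in $n$.*

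*Proof.* Map the interval below each side affinely onto a fixed interval of length $2\pi$, and flatten by (11). Then $J$ is the minimum of a quadratic form $\mathsf Q_\xi$ on a fixed half-cylinder, with boundary values $\Theta_\xi$.

On the $j$th vertical strip, the coefficients and the boundary values depend smoothly on the five numbers $\alpha_{j-1},\alpha_j,\beta_{j-1},\beta_j,\beta_{j+1}$. The form $\mathsf Q_\xi$ is comparable to $\mathsf Q_0$, and on each strip its derivatives are bounded by $C\mathsf Q_0$. The derivatives of $\Theta_\xi$ are bounded in Lipschitz norm.

The minimiser $X_0$ for $\xi=0$ is $2\pi$-periodic, so it has energy $O(1)$ in each strip. Put $X_\xi=X_0+(\Theta_\xi-\Theta_0)(1-s)_+$. Let $\mathsf b_\xi$ be the functional $\mathsf Q_\xi(X_\xi,\cdot)$ on the space of finite-energy functions with zero boundary values. Inverting $\mathsf Q_\xi$ on that space,
$$J(H_\xi)=\mathsf Q_\xi(X_\xi)-\langle\mathsf b_\xi,\mathsf Q_\xi^{-1}\mathsf b_\xi\rangle .$$

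The first term, like $\int W(H_\xi)$, is a sum over $j$ of uniformly smooth functions of five neighbouring entries. Its second and third derivatives are therefore bounded on $\ell^2$.

In the second term, $\mathsf b_0=0$. The derivatives of $\mathsf b_\xi$ of orders one to three are bounded, by Cauchy–Schwarz over the strips. The operator $\mathsf Q_\xi^{-1}$ and its derivatives are also bounded. This proves the claim for $\mathcal I$. Setting $\varepsilon=0$ in the coefficients gives the claim for $\mathcal I^0$. ∎

Every sequence $H_\xi$ with $\|\xi\|\le r_0$ is nearly periodic. So Lemma 3(b) shows that $\mathcal I-\mathcal I^0\to0$ uniformly on the ball. By Taylor's formula and Lemma 6, the gradient and the Hessian of $\mathcal I-\mathcal I^0$ at the origin tend to zero in norm.

By cyclic symmetry and $\sum\alpha_j=0$, the differential at the origin of each function considered here is a multiple of $\sum\beta_j$. For $\int(H^0_\xi)^2$ this multiple vanishes, because $\int H_\star=0$. Replacing $\lambda$ by $\lambda_\star$ in $\mathcal I^0$ therefore costs only $o(1)\|\xi\|^2$. Lemma 4 and (21) then give $\mathcal I^0(\xi)\ge c\|\xi\|^2$, and so
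$$\mathcal I(\xi)\ge(c-o(1))\|\xi\|^2-C\|\xi\|^3-o(1)\Big|\sum\beta_j\Big| .$$

Finally, the area constraint reads
$$0=\varepsilon^{-2}\int\big(e^{2\varepsilon^2H_\xi}-1\big)\,dx=4\pi\sum\beta_j+O(\|\xi\|^2).$$
For the optimal polygon we obtain $0\ge\mathcal I(\xi)\ge(c-o(1))\|\xi\|^2$, so $\xi=0$.

We have proved that *for small $\delta$, every optimal container is a centred regular $n$-gon, with $n\delta\to\lambda_\star R_\star$.*

## 8. Order parameter and first-order transitions

How does the gas pass from one polygon to the next? Let $G_n(R)=\mathcal F(P_n)$. By Lemma 1 and (8),
$$G_n(R)-F(R)=\max_\tau\Big[-\frac{\tau^2}2\operatorname{cap}B_R+p_\tau R^2\varepsilon^3I^{\rm cell}\Big],\tag{22}$$
where $I^{\rm cell}$ is $I(H_n)$ computed on one period, with periodic boundary conditions. By (3), the second term is a quadratic polynomial in $\tau$. Formula (22) makes sense for large real $n$, and we use it to define $G_n$ for such $n$.

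Introduce a small scale $\bar\delta$, and put
$$\delta=y\bar\delta,\qquad n=zR_\star/\bar\delta,\qquad\tau=\bar\delta\,\bar\tau,$$
with $(y,z,\bar\tau)$ in a small fixed neighbourhood of $(1,\lambda_\star,0)$. The quantities $\varepsilon/\bar\delta$ and $U_\tau'(R)/\bar\delta$ are bounded above and below, and have bounded derivatives in these parameters.

In the cell problem, use $\varepsilon t/\bar\delta$ as the vertical coordinate, so that the exponential weight is independent of the parameters, and then flatten the boundary. The argument of Lemma 6 shows that the second term in (22) equals
$$\bar\delta^5\big(\Gamma_0+\Gamma_1\bar\tau+\Gamma_2\bar\tau^2\big),$$
with each $\Gamma_i(y,z)$ bounded in $C^3$ uniformly in $\bar\delta$. Maximising over $\tau$ changes $\Gamma_0$ only by $O(\bar\delta^3)$ in $C^3$. In the logarithmic case there is no maximisation.

At integer $n$, Lemma 3(a), (2) and (9) determine the limit of $\Gamma_0$. The corresponding values of $z$ become dense. By the Arzelà–Ascoli theorem,
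$$\frac{G_n(R)-F(R)}{\bar\delta^5}\longrightarrow\frac{\sigma_\star^2}{a^2R_\star}\,\Gamma(y,z)\quad\text{in }C^2,\qquad\Gamma(y,z)=\frac{\zeta(4)\,y}{z^4}-\frac{\zeta(3)\,y^2}{z^3}.\tag{23}$$
At the point $(1,\lambda_\star)$ one finds
$$\Gamma=-\frac{\zeta(3)}{4\lambda_\star^3},\qquad\Gamma_z=0,\qquad\Gamma_{zz}=\frac{3\zeta(3)}{\lambda_\star^5},\qquad\Gamma_{yz}=\frac{3\zeta(3)}{\lambda_\star^4}.$$
The first value proves Theorem 2(ii).

Consider the window in which $\delta$ and $|n\delta/R_\star-\lambda_\star|$ are small. By Section 7, it contains all optimal polygons. By (23), in this window $G_n(R)$ is strictly convex in $n$, and $G_{n+1}-G_n$ has a strictly negative derivative in $R$. This difference changes sign at a single point $R_n$, and $n(R_\star-R_n)\to\lambda_\star R_\star$.

Convexity in $n$ gives $R_{n-1}<R_n$. It also shows that $n$ is the only minimising integer on $(R_{n-1},R_n)$, and that only $n$ and $n+1$ minimise at $R_n$. This proves (i).

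Finally, take $\bar\delta=R_\star-R_n$ in (23). Then
$$G'(R_n^+)-G'(R_n^-)\sim-\frac{\bar\delta^5}{R_\star}\,\frac{\sigma_\star^2}{a^2R_\star}\,\frac{3\zeta(3)}{\lambda_\star^4}\sim-\frac{4\zeta(4)\,\sigma_\star^2R_\star^3}{a^2n^5}.$$
Dividing by $-2\pi R_n$ gives (iii), and Theorem 2 is proved.

## 9. Ginibre ensemble

The eigenvalues of an $N\times N$ complex Ginibre matrix, with entries of variance $1/N$, correspond to $d=2$, $a=1$, $m=0$ and $v(r)=r^2/2$. In this case $R_\star=1$ and $\sigma_\star=2$. Let $\mathcal H_N$ be the convex hull of the eigenvalues.

**Corollary.** *For fixed $R<1$ sufficiently close to $1$,*
$$-\lim_{N\to\infty}\frac1{2N^2}\log\Pr\big(|\mathcal H_N|\le\pi R^2\big)=G(R),$$
*and, as $R\uparrow1$,*
$$G(R)=\frac{4R^2-R^4-4\log R-3}8-\frac{27\,\zeta(3)^4}{64\,\zeta(4)^3}(1-R)^5+o\big((1-R)^5\big).$$
*If moreover $R_{n-1}<R<R_n$, then conditionally on this event the Hausdorff distance from $\mathcal H_N$ to the nearest rotation of $P_n$ tends to zero in probability.*

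*Proof.* The empirical measure satisfies a large deviation principle in the weak topology, with speed $N^2$ and good rate function $2(\mathcal E-\min\mathcal E)$ [20]. The set of measures whose support has a convex hull of area at most $\pi R^2$ is weakly closed.

For $R$ near $1$, a minimiser of $\mathcal E$ on this set is close to the circular law. Its hull therefore has interior points, is bounded, and lies in a convex body of area $\pi R^2$. So the minimisers are exactly the equilibrium measures of the optimal polygons. This gives the upper bound on the probability.

For the lower bound, shrink and mollify the equilibrium measure of an optimal polygon. This produces a smooth density supported in the polygon, with nearly the same energy. Jensen's inequality for the $N$-fold product of this density shows that all eigenvalues lie in the polygon with probability at least $\exp(-2N^2G(R)-o(N^2))$.

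The conditioned empirical measure thus concentrates on the rotations of $\rho_{P_n}$, whose support is all of $P_n$. So $\mathcal H_N$ contains a rotation of $(1-o(1))P_n$ with probability tending to one. Since $\mathcal H_N$ is convex and $|\mathcal H_N|\le|P_n|$, Hausdorff convergence follows. ∎

## 10. Conclusions

For Coulomb and Yukawa repulsion, freeing the shape of a convex container leaves the cubic law of the pushed-to-pulled transition intact, but the ball ceases to be optimal. In the plane, close to the transition, the rotational symmetry breaks to that of a regular polygon. The asymptotic number of sides depends only on the relative compression, and the order parameter has infinitely many jumps on its way to zero.

Several questions remain open. Our proof uses compactness and gives no value for $n_0$, so it does not say how far the cascade extends under strong compression. The estimates are not uniform as $a\to0$, where the ball becomes optimal again. In three dimensions, the analogue of Lemma 4 is a two-dimensional crystallisation problem for the facets of the container, which we have not solved.
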